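# Steering Self-Consuming Generative Models with Co-Evolving Preferences: A Sharp Threshold for Approximability

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Xie, Zhu and Zhang study a generator that is retrained on user-curated outputs while user preferences drift toward those outputs. They ask for the cheapest reference data that preserves prescribed attributes, and they answer with a linear program that treats every curated sample as a worst case. We determine how far this answer can be improved. With $K$ candidates per choice, choice sharpness $\tau$ and a cap $\bar\eta$ on the synthetic fraction, the problem has a sharp transition at
$$\eta_c=\tfrac1K+\left(1-\tfrac1K\right)e^{-\tau/4}.$$
Below $\eta_c$, the approximation ratio of the linear program is exactly $1/(1-\bar\eta/\eta_c)$. Above $\eta_c$, the problem on $n$ items is NP-hard to approximate within $2^{n^a}$ for every constant $a$. At the parameters of Wei et al.'s experiments, it is NP-hard to undercut their program by 2.4%, even when an exponentially cheaper design with a globally attracting equilibrium exists. When $\tau$ is part of the input and $K\bar\eta<1$, the program's ratio is $1/(1-K\bar\eta)$, which is optimal unless P = NP.

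## 1 Introduction

When a generative model is retrained on outputs that its users selected, it moves toward their preferences [2]. Mixing in reference data can stabilize this loop [2, 3]. Wei et al. [1] let the preferences move as well, and they treat the reference data as a design variable. A platform chooses which reference samples to buy, and how many, so that protected attributes keep a minimum share of the model's output in the long run.

Their algorithm assumes that all curated samples land on the least helpful item. This turns a nonlinear equilibrium constraint into a linear program (LP), but it ignores the possibility that curation helps. A platform could buy cheap content that draws users toward expensive protected content, and let the users sustain that content for free. The analysis in [1] gives neither a bound on the savings that the LP misses nor a hardness result for finding them.

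We show that such savings are bounded below a critical synthetic fraction. Above it they can be arbitrarily large, and no efficient algorithm can always find them unless P = NP. Tbl. 1 collects the results.

**Table 1.** Approximability of reference data design. The last column assumes P ≠ NP.

| Cap $\bar\eta$ | Sharpness $\tau$ | Worst-case ratio of the LP | Polynomial-time algorithms |
|---|---|---|---|
| contraction range of [1] | fixed | at most $6/5$ | cannot compute the optimum |
| $\bar\eta<\eta_c$ | fixed | exactly $1/(1-\bar\eta/\eta_c)$ | achieve a constant factor |
| $\bar\eta>\eta_c$ | fixed | unbounded | cannot achieve $2^{n^a}$ |
| $\bar\eta<1/K$ | in the input | exactly $1/(1-K\bar\eta)$ | cannot achieve a smaller constant |

Appx. A discusses related work. Our contributions are the following.

- We prove that curation amplifies no item by more than $1/\eta_c$ at equilibrium, and we derive the exact approximation ratio of the LP (Sec. 3.1).
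- For every $K$, every $\tau>0$ and every cap above $\eta_c$, we prove inapproximability within exponential factors (Sec. 3.2). This is the main result.
- For unrestricted $\tau$, we prove that the LP has the best ratio achievable in polynomial time (Sec. 4).

## 2 Problem Formulation

**Coupled dynamics.** We use the model of [1]. Each item $x$ in a set $\mathcal X$ of size $n$ has a unit feature vector $\varphi(x)$. A preference $w$ in the unit ball gives rewards $r(x)=\langle w,\varphi(x)\rangle$. We call $\tau(r(x)-r(y))$ the *advantage* of $x$ over $y$. Luce choice among $K\ge2$ samples from $p$ multiplies the mass of $x$ by
$$H_{p,w}(x)=\mathbb E_{X_1,\dots,X_{K-1}\sim p}\left[\frac{K}{1+\sum_{i}e^{-\tau(r(x)-r(X_i))}}\right].$$
We also allow $K=\infty$, where $H_{p,w}(x)=e^{\tau r(x)}/\mathbb E_p e^{\tau r}$. We drop the subscripts when they are clear.

A *design* consists of a synthetic fraction $\eta\in[0,\bar\eta]$ and a reference distribution $p_{\rm ref}$, where $\bar\eta\in(0,1]$ is a given cap. Write $b=(1-\eta)p_{\rm ref}$ and $\bar\varphi(p)=\mathbb E_p\varphi$. For an adaptation rate $\beta\in(0,1]$, the state evolves by
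$$p_{t+1}=b+\eta\,p_tH_{p_t,w_t},\qquad w_{t+1}=(1-\beta)w_t+\beta\bar\varphi(p_{t+1}).$$
The projection used in [1] is never active, so we omit it. Equilibria exist by Brouwer's theorem, and they are the solutions of
$$w=\bar\varphi(p),\qquad b(x)=p(x)\bigl(1-\eta H_{p,w}(x)\bigr)\quad\text{for all }x.\tag{1}$$

**Preservation & cost.** A distribution $p$ is *feasible* if $\langle v_k,\bar\varphi(p)\rangle\ge\theta_k$ for given directions $v_k$ and thresholds $\theta_k>0$. Our examples use only *quotas* $p(S_k)\ge\theta_k$ on disjoint classes of items. Given prices $c(x)>0$, a design costs $J=\sum_xc(x)b(x)$ per training sample.

Theorem 3.9 of [1] gives a unique globally attracting equilibrium in the *contraction range*
$$\eta\,\bigl(4e^{2\tau}+(2+4\tau)e^{4\tau}\bigr)<1.$$
At $\tau=5$ this requires $\eta<10^{-10}$, whereas the design experiments of [1] search up to $\eta=0.9$. We therefore need a formulation that allows several equilibria. Call a design *safe* if every limit point of every trajectory $(p_t)$ is feasible. Let $J_{\rm safe}$ be the infimum cost of safe designs. Let $J_{\rm eq}$ be the infimum cost of designs that have at least one feasible equilibrium. In the contraction range, both equal the bilevel optimum of [1].

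**The worst-case LP.** Let $J_{\rm LP}$ be the minimum cost subject to
$$\sum_xb(x)\langle v_k,\varphi(x)\rangle+\eta\min_x\langle v_k,\varphi(x)\rangle\ge\theta_k\quad\text{for all }k.\tag{2}$$
Algorithm 1 of [1] solves this on a grid of values of $\eta$. Since (2) is jointly linear in $(b,\eta)$, we use its exact optimum over $\eta\in[0,\bar\eta]$. For a quota on a proper subset, (2) reads $b(S_k)\ge\theta_k$. Under (2), every $p_t$ with $t\ge1$ is feasible, so
$$J_{\rm eq}\le J_{\rm safe}\le J_{\rm LP}.$$

**Objective.** We ask how large $J_{\rm LP}/J_{\rm safe}$ can be, and how much of this gap a polynomial-time algorithm can close. The answers involve
$$\kappa(u)=\frac{K}{1+(K-1)e^{-u}},\qquad \lambda=\frac\tau4,\qquad \eta_c=\frac1{\kappa(\lambda)},\qquad \delta_c=\eta_c\,\kappa(-2\lambda).$$
For $K=\infty$, these are $\kappa(u)=e^u$, $\eta_c=e^{-\tau/4}$ and $\delta_c=e^{-3\tau/4}$. All results hold for every $\beta\in(0,1]$.

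## 3 Approximability of Equilibrium Steering

In this section $K$, $\tau$ and $\bar\eta$ are fixed. The input consists of the features, constraints and prices.

### 3.1 Steering below the critical fraction

An arbitrary preference can create advantages as large as $2\tau$. At equilibrium, however, the preference is the mean feature of the model, and this limits amplification.

**Lemma 3.1 (Amplification at equilibrium).** *If $w=\bar\varphi(p)$, then $H_{p,w}(x)\le1/\eta_c$ for every item $x$.*

See proof in Appx. B.1. By (1), the platform must then buy at least a fraction $1-\eta/\eta_c$ of the equilibrium mass of every item. This fraction determines the ratio of the LP.

**Theorem 3.2 (Exact ratio of the LP).** *If $\bar\eta<\eta_c$, then every instance satisfies*
$$J_{\rm LP}\le\frac{J_{\rm eq}}{1-\bar\eta/\eta_c}.$$
*The supremum of $J_{\rm LP}/J_{\rm safe}$ equals $1/(1-\bar\eta/\eta_c)$, already over instances with one quota. If $\bar\eta\ge\eta_c$, this supremum is infinite.*

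See proof in Appx. B.3. In the contraction range we have $\bar\eta/\eta_c\le1/6$, so the LP is within $6/5$ of optimal. The remaining gap cannot be closed exactly.

**Proposition 3.3 (Hardness under contraction).** *For every cap $\bar\eta>0$ in the contraction range, it is NP-hard to compute $J_{\rm safe}$ to inverse-polynomial accuracy, even when all prices lie in $\{1,2\}$.*

See proof in Appx. B.4.

### 3.2 Steering above the critical fraction

Above $\eta_c$, curation can sustain an item that has almost no reference mass. The next theorem shows that deciding whether it can be made to sustain the *protected* item is NP-hard.

**Theorem 3.4 (Inapproximability above the threshold).** *Fix $K\in\{2,3,\dots,\infty\}$, $\tau>0$, $\bar\eta>\eta_c$ and $\varepsilon\in(0,1-\delta_c)$. Given a 3-CNF formula $F$ and an integer $R\ge1$, one can construct in time $\mathrm{poly}(|F|,\log R)$ an instance with $O(|F|)$ items and disjoint quotas such that:*

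1. *If $F$ is satisfiable, some design of cost at most $J_{\rm LP}/R$ has a unique equilibrium. This equilibrium is feasible, and every trajectory converges to it.*
2. *If $F$ is unsatisfiable, every design of cost at most $(1-\delta_c-\varepsilon)J_{\rm LP}$, with any $\eta\in[0,1]$, has an infeasible equilibrium.*

See proof in Appx. B.5. In the construction, cheap items represent literals, and buying them draws preferences toward a tight cluster of expensive items. One member of the cluster is protected. Each clause contributes a trap, joined to the protected item by one path for each of its literals. Buying a literal blocks the paths of its negation. A satisfying assignment leaves a way out of every trap, so the mass of the cluster moves to the protected item from any initial state. Otherwise some trap has all its exits blocked, and users can lock onto it. The platform must then buy an unpopular protected substitute at nearly the LP price.

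**Corollary 3.5 (Limits of improving the LP).** *Assume P ≠ NP, take the parameters of Theorem 3.4, and fix an integer $a\ge1$. No polynomial-time algorithm approximates $J_{\rm safe}$ within $2^{n^a}$. Moreover, no polynomial-time algorithm that outputs only safe designs achieves cost at most $(1-\delta_c-\varepsilon)J_{\rm LP}$ on all instances with $J_{\rm safe}\le2^{-n^a}J_{\rm LP}$.*

Indeed, with $R=2^{n^{a+1}}$, either algorithm would decide satisfiability. The same argument applies if designs must have a unique equilibrium, as in [1].

The CIFAR-10 design experiments of [1] use $\tau=5$, $K=\infty$ and cap $0.9$. There $\eta_c\approx0.287$ and $\delta_c\approx0.0235$, so saving 2.4% over the LP is NP-hard in the worst case. For every $K$, we have $\delta_c\to0$ as $\tau\to\infty$.

## 4 Steering under Arbitrarily Sharp Curation

Now let $K$ be finite and let $\tau$ be part of the input. As $\tau$ grows, $\eta_c$ decreases to $1/K$. Theorem 3.4 therefore covers every cap above $1/K$. For caps below $1/K$, Theorem 3.2 gives the LP a worst-case ratio of exactly $1/(1-K\bar\eta)$. This ratio is optimal.

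**Theorem 4.1 (Optimality of the LP).** *Fix a finite $K$, a cap $\bar\eta<1/K$ and $\varepsilon\in(0,1)$. With $\tau$ in the input, it is NP-hard to distinguish*
$$J_{\rm safe}\le(1-K\bar\eta+\varepsilon)J_{\rm LP}\qquad\text{from}\qquad J_{\rm eq}\ge(1-\varepsilon)J_{\rm LP}.$$

See proof in Appx. B.6. Because the second case concerns $J_{\rm eq}$, the bound holds even for a platform that can choose the initial state.

## 5 Discussion

The lower bounds are worst-case statements about the population dynamics. They use a growing feature dimension, a growing number of quotas and inverse-polynomial reward differences. They leave room for better algorithms on restricted feature geometries or with a bounded number of constraints.

Theorem 3.4 uses a price ratio of $R\cdot\mathrm{poly}(n)$. For $\bar\eta<1$, a price ratio of order $R$ is necessary, since every design costs between $(1-\bar\eta)\min c$ and $\max c$.

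Two questions remain open at fixed $\tau$: the best constant achievable below $\eta_c$, and approximability exactly at $\bar\eta=\eta_c$.

## 6 Conclusion

Reference data design has a constant-factor approximation when the synthetic fraction is capped below $\eta_c$. Unless P = NP, it has no factor-$2^{n^a}$ approximation for any cap above $\eta_c$. The LP of Wei et al. achieves a constant factor throughout the first range, and its ratio is the best possible in polynomial time when the sharpness of curation is unrestricted.

## A Related Work

**Self-consuming training with curation.** The curation operator comes from Ferbach et al. [2]. For fixed preferences, Zhao et al. [3] prove contraction when $\eta<1/K$. The coupled model, the design problem and the LP are due to Wei et al. [1]. Dean and Morgenstern [4] steer drifting preferences through recommendations, without a retrained generator. We know of no earlier approximation guarantee or hardness result for the design problem of [1].

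**Complexity of feedback systems.** Anagnostides et al. [5] show that finding a performatively stable point becomes PPAD-hard just beyond the contraction threshold. That result concerns finding an equilibrium for a general distribution map, whereas ours concerns the cost of controlling the equilibria of one specific model.

The closest hardness result is that of Mehta et al. [6]: for replicator dynamics with a general symmetric fitness matrix, it is NP-hard to decide whether diversity survives. Their reduction produces stable mixed equilibria, which need a fitness matrix that is negative semidefinite along a face of the simplex. Our reward matrices are positive definite Gram matrices, so that mechanism is unavailable. Moitra et al. [7] prove hardness for a different kind of steering, namely sampling from a reward-tilted diffusion model.

**Population dynamics.** Selection that sustains a type with vanishing external supply is the condensation phenomenon of Kingman's model [8]. We also use two standard ideas from evolutionary game theory [9]. One is the successive elimination of dominated types. The other is the construction of an uninvadable equilibrium by letting an immigration term vanish.

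## B Proofs

### B.1 Proof of Lemma 3.1

For $T\ge1$, the function $f_T(u)=1/(T+e^{-u})$ is increasing and strictly concave on $[0,\infty)$, because
$$f_T''(u)=\frac{e^{-u}(e^{-u}-T)}{(T+e^{-u})^3}.$$
Let $U,U_1,\dots,U_{K-1}$ be i.i.d., bounded and nonnegative. Applying Jensen's inequality to one variable at a time gives
$$\mathbb E\frac{K}{1+\sum_ie^{-U_i}}\le\kappa(\mathbb EU),\tag{3}$$
with strict inequality unless $U$ is constant. For $K=\infty$ the left side is $1/\mathbb Ee^{-U}$, and the same conclusions hold.

The advantage of $x$ over $X\sim p$ is at most $U=\tau(\|w\|-r(X))\ge0$. If $w=\bar\varphi(p)$, then $\mathbb EU=\tau(\|w\|-\|w\|^2)\le\lambda$. Hence $H(x)\le\kappa(\lambda)=1/\eta_c$. ∎

### B.2 Auxiliary Results

In B.2–B.5, implicit constants depend only on $K,\tau,\bar\eta,\varepsilon$. The size parameter $N$ is sufficiently large, and $o(1)$ refers to $N\to\infty$.

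**Encoding instances.** We specify features by a rational positive definite Gram matrix $G$ with unit diagonal. Rational feature vectors can be computed from $G$ in polynomial time. Gaussian elimination gives $G=\sum_id_il_il_i^\top$ with rational $d_i>0$ and $l_i$. Each $d_i=k/m=km/m^2$ is a short sum of rational squares, by the binary expansion of $km$.

For any $S\subset\mathcal X$, the vector $v=\sum_x(G^{-1}\mathbf 1_S)_x\varphi(x)$ satisfies $\langle v,\varphi(x)\rangle=\mathbf 1_S(x)$. So every quota is a preservation constraint, and normalizing $v$ only rescales it.

**Regularity.** With the competitors held fixed, the derivative of $\log H(x)$ with respect to $\tau r(x)$ lies in $[1/(1+e^{2\tau}),1]$. Thus, if $x$ has advantage $u\ge0$ over $y$,
$$e^{u/(1+e^{2\tau})}\le H(x)/H(y)\le e^u.\tag{4}$$
The defining formula also shows that $H_{p,\bar\varphi(\tilde p)}(x)$ is $\Theta(1)$. Its first and second derivatives in $(p,\tilde p)$ are $O(1)$ with respect to the $\ell_1$ norm, uniformly in $n$.

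**Two classes.** Suppose a class of mass $s$ has advantage exactly $u$ over all other items. Its members are amplified by
$$\Gamma(s,u)=\mathbb E\frac{K}{1+B+(K-1-B)e^{-u}},\qquad B\sim\mathrm{Bin}(K-1,s).$$
For $K=\infty$, $\Gamma(s,u)=1/(s+(1-s)e^{-u})$. The product $s\Gamma(s,u)$ is the probability that the chosen sample belongs to the class, so it is nondecreasing in both arguments. For $u\ge0$, (3) gives
$$\Gamma(s,u)\le\kappa((1-s)u),\quad\text{strictly if }u>0\text{ and }0<s<1.\tag{5}$$

**Lemma B.1 (Local expansion).** *There are constants $\alpha_1>\alpha_2>0$ such that*
$$\eta_c\Gamma(s,\lambda(1+\tilde s))=1-\alpha_1s+\alpha_2\tilde s+O(s^2+\tilde s^2).$$

*Proof.* For finite $K$, put $T=1+(K-2)e^{-\lambda}$. Differentiation gives
$$\alpha_1=\eta_cK(K-1)\bigl(f_T(\lambda)-f_T(0)\bigr),\qquad \alpha_2=\eta_cK(K-1)\lambda f_T'(\lambda).$$
Strict concavity gives $\alpha_1>\alpha_2$. For $K=\infty$, we have $\alpha_1=e^\lambda-1$ and $\alpha_2=\lambda$. ∎

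We write $\alpha=\alpha_1-\alpha_2>0$.

**Entire orbits.** An *entire orbit* is a trajectory indexed by all $t\in\mathbb Z$. By compactness and a diagonal argument, every limit point of a trajectory lies on an entire orbit. So a design is safe if all its entire orbits are feasible at all times. On an entire orbit,
$$w_t=\bar\varphi(\tilde p_t),\qquad \tilde p_t=\sum_{j\ge0}\beta(1-\beta)^jp_{t-j}.$$
Any linear inequality that holds for all $p_t$ therefore holds for all $\tilde p_t$.

**Lemma B.2 (Comparison).** *Consider an entire orbit.*

1. *Suppose every member of $S$ always has advantage at most $u$ over every nonmember of positive mass. Then $m=\sup_tp_t(S)$ satisfies $m\le b(S)+\eta m\Gamma(m,u)$. If these advantages are at least $u$, then $m=\inf_tp_t(S)$ satisfies the reverse inequality.*
2. *Let $u(\cdot)$ be a fixed continuous nondecreasing function on $[0,1]$ with $u(0)=0$ and $(1-m)u(m)\le\lambda$ for all $m$. Suppose $\eta\le\eta_c+o(1)$, and $x$ always has advantage at most $u(\tilde p_t(x))+o(1)$ over every other item of positive mass. Then $p_t(x)=O(b(x))$.*

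*Proof.* (1) The curated mass of $S$ at time $t$ is at most $p_t(S)\Gamma(p_t(S),u)\le m\Gamma(m,u)$. Take the supremum in the update. The lower bound is symmetric.

(2) By (5), $\eta_c\Gamma(m,u(m))<1$ for every $m\in[0,1]$. By compactness, this expression is bounded away from 1. Part 1 then gives $m\le b(x)+(1-\Omega(1))m$ for $m=\sup_tp_t(x)$. ∎

### B.3 Proof of Theorem 3.2

**Part 1: upper bound.** Let a design have a feasible equilibrium $p$. By (1) and Lemma 3.1, its cost is at least $(1-\bar\eta/\eta_c)\langle c,p\rangle$. The design with $\eta=0$ and $p_{\rm ref}=p$ satisfies (2), so $\langle c,p\rangle\ge J_{\rm LP}$.

**Part 2: tightness.** It suffices to treat $\bar\eta\le\eta_c$. Fix $\varepsilon>0$, let $N$ be a square, and put $\theta=N^{-1/2}$. Let $e_0,\dots,e_N$ be orthonormal. Take an item $o$ with feature $e_0$ and price 1, and $N$ items $i$ with features $\frac12e_0+\frac{\sqrt3}2e_i$ and price $\theta^2$. Impose the quota $p(o)\ge\theta$, so that $J_{\rm LP}\ge\theta$.

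Use $\eta=\bar\eta$ and $b(o)=(1-\bar\eta/\eta_c+\varepsilon)\theta$, and spread the remaining reference mass equally. On an entire orbit, item $i$ has advantage at most $3\lambda\tilde p_t(i)$ over any other item. Lemma B.2(2) with $u(m)=3\lambda m$ gives $p_t(i)=O(1/N)$. The advantage of $o$ over $i$ is then
$$\lambda(1+\tilde p_t(o))-3\lambda\tilde p_t(i)\ge\lambda-O(\theta^2).$$
If $m=\inf_tp_t(o)<\theta$, Lemma B.2(1) gives $b(o)\le m(1-\bar\eta/\eta_c+O(\theta))$, which is false for large $N$. So the design is safe, and its cost is at most $(1-\bar\eta/\eta_c+\varepsilon+\theta)J_{\rm LP}$. Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### B.4 Proof of Proposition 3.3

We reduce from unweighted maximum cut, which is NP-hard [10]. Given a graph on $N$ vertices, create items $(v,+)$ and $(v,-)$ of price 2 for each vertex $v$, and one item $f$ of price 1. Let $A$ have entry 1 between items with adjacent vertices and opposite signs, and 0 elsewhere. Since $\|A\|<N$, the matrix
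$$G=(1-\zeta)\mathbf 1\mathbf 1^\top+\zeta(I+A/N),\qquad\zeta=N^{-4},$$
is positive definite. Require $p(f)\ge1/2$ and $p(v,+)+p(v,-)\ge1/(2N)$ for each $v$. These quotas sum to 1, so they hold with equality.

Since $\bar\eta<\eta_c$, Lemma 3.1 and (1) show that for each $\eta\le\bar\eta$, every feasible $p$ is an equilibrium of exactly one design. That design costs
$$2(1-\eta)-b(f)=\tfrac32-\eta\bigl(2-\tfrac12H(f)\bigr).$$
Let $y$ be $p$ with its $f$-coordinate set to zero, and put $Q=y^\top(I+A/N)y$. All reward differences are $O(\zeta)$, and $r(f)-\mathbb E_pr=\zeta(\frac14-Q)$. Hence
$$H(f)=1+\tau(1-1/K)\,\zeta\,(\tfrac14-Q)+O(\zeta^2).$$
The best fraction is therefore $\eta=\bar\eta$. The convex function $Q$ is maximized by choosing one sign for each vertex, with value $\frac1{4N}+\frac{\mathrm{maxcut}}{2N^3}$. One unit of the maximum cut changes $J_{\rm eq}=J_{\rm safe}$ by $\Theta(N^{-7})$, while the error term is $O(N^{-8})$. ∎

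### B.5 Proof of Theorem 3.4

#### Part 1: construction

By adding unused variables and repeating clauses, assume that $F$ has $N$ variables and $N$ clauses, where $N$ is a large square. Put
$$\theta=N^{-1/2},\qquad\zeta=N^{-5},\qquad D=\lceil30/\varepsilon\rceil.$$

**Items.** There are three kinds of items.

- Each of the $2N$ *literals* $\ell$ has price $\theta^2/R$.
- The *substitute* $g$ has price 1.
- Each member of the *cluster* $\mathcal C$ has price $N^7$.

The cluster contains a root $o$ of depth 0. For each clause $j$, it contains a trap $z_j$ of depth $D$. For each literal $\ell$ of clause $j$, it contains a path of items with depths $1,\dots,D-1$, all labelled $\ell$. The root and the traps have no label. In total $n=O(N)$.

Write $d(x)$ for the depth of $x$. An item $x$ belonging to clause $j$ has position $\pi_x\in\mathbb R^N$ equal to $d(x)$ times the $j$th basis vector, and $\pi_o=0$.

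**Features.** With orthonormal $e_0,e_g,(e_\ell)$, let $G_0$ be the Gram matrix of
$$\varphi_0(x)=e_0\ \ (x\in\mathcal C),\qquad\varphi_0(\ell)=\tfrac12e_0+\tfrac{\sqrt3}2e_\ell,\qquad\varphi_0(g)=-\tfrac12e_0+\tfrac{\sqrt3}2e_g.$$
The Gram matrix of the instance is $G=G_0-\zeta E$. Here $E$ is symmetric, and for $x,y\in\mathcal C$ and literals $\ell$,
$$E_{xy}=\|\pi_x-\pi_y\|^2+\mathbf 1[x\ne y],\qquad E_{x\ell}=8\theta\,d(x)+N\,\mathbf 1[x\text{ has label }\neg\ell].$$
All other entries of $E$ are zero. Thus $G$ is rational with unit diagonal.

We check that $G$ is positive definite. The kernel of $G_0$ consists of the vectors $y_0$ supported on $\mathcal C$ with sum zero. For these,
$$-y_0^\top Ey_0=2\Bigl\|\sum_x y_0(x)\pi_x\Bigr\|^2+\|y_0\|^2\ge\|y_0\|^2.$$
The nonzero eigenvalues of $G_0$ are at least $3/8$, because every $v\in\mathbb R^{2N+2}$ satisfies
$$\sum_x\langle v,\varphi_0(x)\rangle^2\ge|\mathcal C|v_0^2+\sum_{x\notin\mathcal C}\bigl(\tfrac38v_x^2-\tfrac14v_0^2\bigr)\ge\tfrac38\|v\|^2.$$
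Write a nonzero $y$ as $y_0+y_1$, with $y_0$ in the kernel and $y_1$ orthogonal to it. Then
$$y^\top Gy\ge\bigl(\tfrac38-\zeta\|E\|\bigr)\|y_1\|^2-2\zeta\|E\|\|y_0\|\|y_1\|+\zeta\|y_0\|^2.$$
This is positive because $\|E\|=O(N^2)$, so that $\zeta\|E\|^2=o(1)$.

**Quotas.** Require
$$p(\{o,g\})\ge\theta,\qquad p(\{\ell,\neg\ell\})\ge\frac{1-3\theta}N\ \text{ for each variable}.$$
Condition (2) forces $b(\{o,g\})\ge\theta$. For any $\eta\le2\theta$, it can be met with $b(g)=\theta$ and the rest on literals. Hence $\theta\le J_{\rm LP}\le\theta+\theta^2$.

**Rewards.** Let $w=\bar\varphi(\tilde p)$. Write $s=p(\mathcal C)$ and $h=p(g)$, and define $\tilde s,\tilde h$ from $\tilde p$ in the same way. Put $\chi=1+\tilde s-2\tilde h$. Up to errors $O(N^{-4})$,
$$\tau r(x)=2\lambda\chi\ \ (x\in\mathcal C),\qquad\tau r(\ell)=\lambda\chi+3\lambda\tilde p(\ell),\qquad\tau r(g)=-\lambda\chi+3\lambda\tilde h.\tag{6}$$
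Inside the cluster, rewards differ only through the *penalties* $(E\tilde p)_x$. By (4), for $x,y\in\mathcal C$,
$$(E\tilde p)_x\ge(E\tilde p)_y+\theta\quad\Longrightarrow\quad H(x)\le(1-\Omega(\zeta\theta))H(y).\tag{7}$$

Call $p$ *spread* if $s,h=O(\theta)$ and $\sum_\ell p(\ell)^2=O(\theta^2)$. Every feasible $p$ is spread. Indeed, the variable quotas leave only $3\theta$ of mass unassigned, so $s+h\le3\theta$ and $(\sum_\ell p(\ell)^2)^{1/2}\le N^{-1/2}+3\theta$.

If $p$ and $\tilde p$ are spread, then (6) gives
$$H(\ell)=1+O(\theta),\qquad H(g)=\kappa(-2\lambda)+O(\theta).\tag{8}$$
For $x\in\mathcal C$ we need one more order. There are constants $\alpha_3,\alpha_4$ such that
$$\eta_cH(x)=1-\alpha_1s+\alpha_2\tilde s+\alpha_3h+\alpha_4\tilde h+O(\theta^2).\tag{9}$$
To see this, drop the terms $3\lambda\tilde p(\ell)$ and the errors from (6). This changes $H(x)$ by $O(\sum_\ell p(\ell)\tilde p(\ell)+N^{-4})$, which is $O(\theta^2)$ by Cauchy–Schwarz. What remains is a smooth function of $(s,\tilde s,h,\tilde h)$ that does not depend on $N$. At $h=\tilde h=0$ it equals $\Gamma(s,\lambda(1+\tilde s))$, so Lemma B.1 gives (9).

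#### Part 2: satisfiable formulas

Fix a satisfying assignment, and choose one true literal in each clause. Call the root and the items on the chosen paths *seeded*. Set
$$\eta=\eta_c(1+2\alpha\theta)<\bar\eta,\qquad\nu=N^{-9}/R.$$
Give each seeded item the reference mass $b(x)=\nu^{d(x)+1}$. Divide the remaining reference mass equally among the $N$ true literals. The cost is at most $\theta^2/R+2N^7\nu\le J_{\rm LP}/R$.

Consider any entire orbit of this design.

**Step 1: the substitute and the false literals vanish.** By (6), the advantage of $g$ over any other item is at most $u(\tilde h)+o(1)$, where
$$u(m)=\lambda\max\{0,\ 9m-3,\ 7m-2\}.$$
We have $(1-m)(9m-3)\le1$ and $(1-m)(7m-2)\le25/28$. Since $b(g)=0$, Lemma B.2(2) gives $h_t=0$ for all $t$.

Now each literal $\ell$ has advantage at most $3\lambda\tilde p(\ell)+o(1)$ over every other item of positive mass. By the same lemma, false literals have mass zero and true literals have mass $O(1/N)$.

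**Step 2: the cluster has mass $2\theta+O(\theta^2)$.** Cluster items have advantage $\lambda(1+\tilde s)+O(\theta^2)$ over literals. Put $\gamma(s)=\eta_c\Gamma(s,\lambda(1+s))$. Lemma B.1 gives $\gamma(s)=1-\alpha s+O(s^2)$, and (5) gives $\gamma(s)<1$ for $s>0$. Hence $\gamma(s)\le1-\Omega(s)$ on $[0,1]$.

Let $s_-\ge\nu$ and $s_+$ be the infimum and supremum of $s_t$. Lemma B.2(1) gives
$$(1+2\alpha\theta)\gamma(s_-)\le1+O(\theta^2),\qquad(1+2\alpha\theta)\gamma(s_+)\ge1-O(\theta^2)-b(\mathcal C)/s_+.$$
The first inequality forces $s_-\ge2\theta-O(\theta^2)$, so $b(\mathcal C)/s_+=O(\theta^2)$. The second then forces $s_+=O(\theta)$, and the expansion of $\gamma$ gives $s_+\le2\theta+O(\theta^2)$.

**Step 3: the cluster concentrates on the root.** Let $x\ne o$ be a cluster item of clause $j$. Let $x^-$ be the seeded item of clause $j$ at depth $d(x)-1$, with $x^-=o$ when $d(x)=1$. We prove by downward induction on depth that, at all times,
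$$H(x)\le(1-\Omega(\zeta\theta))H(x^-),\qquad\frac{p_t(x)}{p_t(x^-)}\le\frac{b(x)}{b(x^-)}\in\{0,\nu\}.\tag{10}$$
By induction, the items deeper than $x$ have total mass at most $n\nu$. Every other $y\in\mathcal C$ satisfies $E_{xy}-E_{x^-y}\ge-2$. The label of $x^-$, if it has one, is true, so by Step 1 it contributes no penalty. Therefore
$$(E\tilde p)_x-(E\tilde p)_{x^-}\ge8\theta(1-\tilde s)-2\tilde s-O(n\nu)\ge\theta.$$
By (7), the first claim in (10) holds. The ratio $\sigma_t=p_t(x)/p_t(x^-)$ is bounded because $b(x^-)>0$. The update gives
$$\sigma_{t+1}\le\max\{b(x)/b(x^-),\ (1-\Omega(\zeta\theta))\sigma_t\}.$$
Taking suprema proves the second claim.

Thus unseeded cluster items have mass zero, and $p_t(o)=2\theta+O(\theta^2)\ge\theta$.

**Step 4: the variable quotas hold.** For true literals $\ell,\ell'$, the corresponding rows of $E$ agree on all seeded items. Hence $r(\ell)-r(\ell')=\frac34(\tilde p(\ell)-\tilde p(\ell'))$ exactly. By (4) and (8), $\Delta=\sup_t|p_t(\ell)-p_t(\ell')|$ satisfies
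$$\Delta\le(\eta_c+O(\theta))\Delta+O(\Delta/N).$$
So $\Delta=0$, and each true literal has mass $(1-s_t)/N\ge(1-3\theta)/N$. Every entire orbit is therefore feasible.

**Step 5: there is only one entire orbit.** Let $m_t=p_t(o)$, let $q_t$ be the vector of masses of the other seeded items, and put $\rho_t=q_t/m_t$. By Steps 1–4, $p_t$ is an affine function of $(m_t,q_t)$.

For two entire orbits, let $\Delta_m$ and $\Delta_\rho$ be the suprema over $t$ of the $\ell_1$ distances between their $m_t$ and between their $\rho_t$. Their distributions $p_t$ and $\tilde p_t$ differ by $O(\Delta_m+\Delta_\rho)$. We have
$$\rho_{t+1}(x)=\frac{\eta m_tH(x)}{m_{t+1}}\,\rho_t(x)+\frac{b(x)}{m_{t+1}}.$$
The coefficient of $\rho_t(x)$ is at most $H(x)/H(o)\le1-\Omega(\zeta\theta)$, by (10). Both this coefficient and $1/m_{t+1}$ differ between the orbits by $O(\theta^{-2}(\Delta_m+\Delta_\rho))$. Since $\rho_t(x),b(x)\le\nu$, we obtain
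$$\Delta_\rho\le O(n\nu\zeta^{-1}\theta^{-3})(\Delta_m+\Delta_\rho)=O(N^{-3/2})(\Delta_m+\Delta_\rho).$$
It follows that $\rho_t$, $q_t$ and $\tilde q_t$ differ between the orbits by $O(\theta\Delta_m)$.

Next, regard $m_{t+1}=\nu+\eta m_tH(o)$ as a function of $(m,\tilde m,q,\tilde q)$. At $q=\tilde q=0$,
$$H(o)=\Gamma\bigl(m,\ \lambda(1+\tilde m)-3\lambda(1-\tilde m)/N\bigr).$$
Both orbits lie in the convex region where $m,\tilde m=2\theta+O(\theta^2)$ and $\|q\|_1,\|\tilde q\|_1\le n\nu$. There $\eta H(o)=1+O(\theta^2)$ by (9). By Lemma B.1 and the bound on second derivatives, the partial derivatives of $m_{t+1}$ on this region are
$$1-2\alpha_1\theta+O(\theta^2)\ \text{ in }m,\qquad2\alpha_2\theta+O(\theta^2)\ \text{ in }\tilde m,\qquad O(\theta)\ \text{ in }q,\tilde q.$$
Thus $\Delta_m\le(1-2\alpha\theta+O(\theta^2))\Delta_m$, and the two orbits coincide.

An equilibrium exists and is an entire orbit, so it is the only one. It is feasible, and it is the only limit point of any trajectory. This proves claim 1.

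#### Part 3: unsatisfiable formulas

Take any design of cost at most $(1-\delta_c-\varepsilon)J_{\rm LP}$. Then
$$b(\mathcal C)\le N^{-7},\qquad b(g)\le(1-\delta_c-\varepsilon)(\theta+\theta^2).$$

**Step 1: a cheap design must rely on the cluster.** The design has an equilibrium $p^\circ$ with $\eta H\le1$ at every item. To obtain it, approximate the design by designs with $b>0$ everywhere. Their equilibria have $\eta H<1$ by (1), and we take a convergent subsequence.

If $p^\circ$ is infeasible, we are done. Assume it is feasible, and hence spread. Write $s^\circ=p^\circ(\mathcal C)$ and $h^\circ=p^\circ(g)$. From $\eta H(o)\le1$ and (9), we get $\eta\le\eta_c+O(\theta)$. Then (1) and (8) give
$$b(g)\ge h^\circ(1-\delta_c-O(\theta)).$$
Since $(1-\delta_c-\varepsilon)/(1-\delta_c)<1-\varepsilon$, this bound and feasibility yield
$$h^\circ\le(1-\varepsilon)\theta,\qquad\varepsilon\theta\le s^\circ\le3\theta.$$
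Sum (1) over $\mathcal C$ and divide by $s^\circ$. By (9),
$$\frac\eta{\eta_c}\bigl(1-\alpha s^\circ+(\alpha_3+\alpha_4)h^\circ\bigr)=1+O(\theta^2).\tag{11}$$
In particular, $\eta=\eta_c+O(\theta)$.

**Step 2: choosing a trap.** For each variable, declare true a literal with the larger $p^\circ$-mass. Every true literal then has $p^\circ$-mass at least $1/(3N)$. Since $F$ is unsatisfiable, some clause $j$ is false. Put $z=z_j$, and let $\mathcal U$ be the set of distributions $p$ such that

- (a) $\frac12p^\circ(\ell)\le p(\ell)\le2p^\circ(\ell)$ for every literal $\ell$;
- (b) $|h-h^\circ|\le\theta^{3/2}$;
- (c) $|s-s^\circ|\le s^\circ/2$;
- (d) $p(\mathcal C\setminus\{z\})\le\theta\,p(z)$.

This set is compact and convex. It contains the distribution obtained from $p^\circ$ by moving all cluster mass to $z$. Its members are spread and satisfy $p(z)\ge\varepsilon\theta/3$. They are all infeasible, because
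$$p(\{o,g\})\le O(\theta^2)+(1-\varepsilon)\theta+\theta^{3/2}<\theta.$$

**Step 3: $\mathcal U$ contains an equilibrium.** For $p\in\mathcal U$, let $p'=b+\eta pH_{p,\bar\varphi(p)}$. We verify (a)–(d) for $p'$.

(a) Apply (1) at $p^\circ$, and (8) at both $p^\circ$ and $p$. This gives
$$p'(\ell)=(1-\eta_c+O(\theta))\,p^\circ(\ell)+(\eta_c+O(\theta))\,p(\ell),$$
which lies in the required interval because $\eta_c<1$.

(b) In the same way, $h'-h^\circ=\delta_c(h-h^\circ)+O(\theta^2)$, and $\delta_c<1$.

(c) By (9), (11) and condition (b), every $x\in\mathcal C$ has $\eta H(x)=1-\alpha(s-s^\circ)+O(\theta^{3/2})$. Therefore
$$|s'-s^\circ|\le(1-\alpha s)\,s^\circ/2+O(\theta^{5/2})\le s^\circ/2,$$
where the last step uses $ss^\circ\ge\varepsilon^2\theta^2/2$.

(d) The penalty of $z$ is at most $8\theta D+O(\theta^2)$. An item on a path of clause $j$ has a false label $\ell$, so its penalty is at least $Np(\neg\ell)\ge1/6$. Every other item $x\in\mathcal C\setminus\{z\}$ has $\|\pi_x-\pi_z\|\ge D$, so its penalty is at least $D^2p(z)\ge10\theta D$. Thus (7) applies to every $x\in\mathcal C\setminus\{z\}$ with $y=z$, and
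$$p'(\mathcal C\setminus\{z\})\le N^{-7}+(1-\Omega(\zeta\theta))\,\theta\,\eta p(z)H(z)\le\theta\,p'(z).$$
The last step uses $\eta p(z)H(z)=\Omega(\theta)$ and $\zeta\theta^3=N^{-6.5}$.

By Brouwer's theorem, $p\mapsto p'$ has a fixed point in $\mathcal U$. It is an infeasible equilibrium, which proves claim 2. ∎

### B.6 Proof of Theorem 4.1

We use the PCP theorem [11], with independent repetition, in the following form. For every $\theta>0$ there is a constant $k$ such that, for systems of Boolean constraints on at most $k$ variables each, it is NP-hard to distinguish satisfiable systems from those in which every assignment satisfies at most a fraction $\theta$ of the constraints.

Put $\omega=1-K\bar\eta$, and let $\theta>0$ be a sufficiently small rational constant. Implicit constants now depend only on $K$ and $\bar\eta$. Take such a system with $N$ variables and $M$ constraints, each of them individually satisfiable. By padding, we may assume that $N$ is large in terms of $\theta$.

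**Part 1: construction.** The items are the set $\mathcal L$ of $2N$ literals, an item $o$, and all *pairs* $(j,a)$, where $a$ is an assignment to the variables of constraint $j$ that satisfies it. Item $o$ has price 1, and all others have price $\theta^2$. The quotas are
$$p(o)\ge\theta,\qquad p(\{\ell,\neg\ell\})\ge\frac\theta N,\qquad\sum_ap(j,a)\ge\frac{1-4\theta/\omega}M,$$
for all variables and all constraints $j$. They sum to less than 1, so $\theta\le J_{\rm LP}\le\theta+\theta^2$.

Set $\sigma=n^{-4}$ and $\tau=n^7$. The Gram matrix is $I$ on $\mathcal L$ and $(1-\sigma^2)\mathbf 1\mathbf 1^\top+\sigma^2I$ on the remaining items. Its off-diagonal block is $(\sigma/n)\Psi$, where
$$\Psi_{(j,a),\ell}=\mathbf 1[a\text{ makes }\ell\text{ false}],\qquad\Psi_{o,\ell}=\frac{\theta}{4N}.$$
Since $\|\Psi\|<n$, the Schur complement shows that this matrix is positive definite. For $w=\bar\varphi(\tilde p)$, the advantage of $(j,a)$ over $o$ is
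$$n^2\Bigl(\sum_{\ell\text{ false under }a}\tilde p(\ell)-\frac\theta{4N}\tilde p(\mathcal L)\Bigr)+\frac{\tilde p(j,a)-\tilde p(o)}n.\tag{12}$$

**Part 2: satisfiable systems.** Fix a satisfying assignment. Use $\eta=\bar\eta$ and $b(o)=(\omega+\varepsilon/2)\theta$, and give each true literal reference mass $\theta/N$. Divide the rest equally among the $M$ pairs consistent with the assignment.

Since $\eta H\le K\bar\eta=1-\omega$, every entire orbit satisfies $b\le p_t\le b/\omega$. So the variable quotas hold, false literals have mass zero, and the $M$ chosen pairs have total mass at least $1-3\theta/\omega$.

By (12), each chosen pair has advantage at most $-n^2\theta^2/(4N)+1/n$ over $o$. For large $n$ this gives $H(o)\ge K-O(\theta)$, and hence
$$\inf_tp_t(o)\ge\frac{b(o)}{\omega+O(\theta)}\ge\theta.$$

The advantage of one chosen pair over another is at most $1/n$, and each has mass $O(1/M)$. By the upper bound in (4), the supremum $\Delta$ of their mass differences satisfies $\Delta\le(1-\omega)\Delta+O(1/(nM))$. Each chosen pair therefore has mass at least $(1-3\theta/\omega-O(1/n))/M$, which meets its quota.

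The design is safe, and its cost is at most $(\omega+\varepsilon/2+\theta)\theta\le(\omega+\varepsilon)J_{\rm LP}$.

**Part 3: systems of value at most $\theta$.** Let $p$ be a feasible equilibrium of any design. For each variable, declare true a literal of larger mass. This mass is at least $\theta/(2N)$. The resulting assignment violates at least a fraction $1-\theta$ of the constraints.

If constraint $j$ is violated, every pair $(j,a)$ makes some true literal false. By (12), its advantage over $o$ is at least $n^2\theta/(4N)-1/n$. By the quotas, these pairs have total mass $1-O(\theta)$. For large $n$ it follows that $H(o)=O(\theta)$. By (1), the design costs at least
$$b(o)\ge\theta(1-O(\theta))\ge(1-\varepsilon)J_{\rm LP}.\qquad∎$$
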